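\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}_T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ts}{\theta_T^\star}
\newcommand{\est}{\widehat\theta_T}

\title{A Short Proof of the Design-Based Limit Theorem\\ for Time-Series GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{Glinnan}: conditional on a historical episode, the GMM estimator is consistent for the finite-history estimand and asymptotically normal, with a sandwich covariance built from the design long-run variance. Normality follows from one comparison of the criterion, at the estimator and at the solution of the linearized problem. Every error is measured against $T^{-1/2}$ plus the unknown distance between these two points, and Pythagoras' identity then forces that distance to be $o_p(T^{-1/2})$. The argument uses no first-order condition, no inverse of a random matrix, and no preliminary rate of convergence. Two clauses of the original hypotheses turn out to be unnecessary. The accompanying results on conservative HAC inference are also proved.
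\end{abstract}

\noindent\textbf{Keywords:} Design-based inference; GMM; Asymptotic linearity; HAC standard errors.

\noindent\textbf{JEL codes:} C12, C13, C22.

\section{Introduction}

Consider an analyst who has estimated an impulse response by GMM on one stretch of history. The analyst wants a standard error that describes how the estimate would change if the shocks were redrawn and the economy were left as it was. \citet{Glinnan} supplies the theory for this question. The main theorem there, Theorem~1, says that the estimator is consistent for a target $\ts$ that moves with the sample length. It is also asymptotically normal, with a covariance determined by the long-run variance $\Omega_R$ of the moments centered date by date. Companion results show that HAC estimators converge to $\Omega_R+\Omega_\mu$ with $\Omega_\mu\succeq0$, so the usual intervals are conservative.

A central limit theorem for the moments is among the hypotheses. The content of the theorem is therefore the passage from moments to estimator,
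\begin{equation}\label{eq:linear}
\est-\ts=-H\,\bar g_T(\ts)+o_p(T^{-1/2}),\qquad H:=(G^\top AG)^{-1}G^\top A,
\end{equation}
where $\bar g_T$ is the sample moment, $G$ the limiting Jacobian, and $A$ the limiting weight. There are two standard routes to \eqref{eq:linear}. One differentiates the criterion and solves the resulting random linear system. The other proves a $T^{-1/2}$ rate by one comparison of criterion values and then obtains \eqref{eq:linear} from a second comparison.

The main contribution of this paper is to show that the second comparison suffices on its own. The rate is normally proved first so that remainders can be declared $o_p(T^{-1})$. If the remainders are instead measured against the error that one is trying to bound, the rate and the expansion come out together. The estimated weight matrix is absorbed in the same line.

A secondary contribution is a shorter list of hypotheses. The estimator need not be assumed to be an interior local minimizer, and no law of large numbers for the Jacobian need be assumed. The proofs use only Markov's inequality, the mean value inequality, Slutsky's theorem, and dominated convergence for series.

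Section~\ref{sec:motivation} explains the idea in the linear case, and Section~\ref{sec:literature} compares it with earlier proofs. Sections~\ref{sec:setup} and~\ref{sec:hac} state the results. Appendix~\ref{app:supp} removes the Jacobian hypothesis, and Appendix~\ref{app:proofs} contains all proofs.

\section{Motivation}\label{sec:motivation}

Take first a sample moment that is exactly linear, $\bar g_T(\ts+u)=z+Gu$, and a known weight $A$. With $\|x\|_A^2:=x^\top Ax$, GMM is then least squares, and the following familiar identity describes the whole criterion.

\begin{lemma}\label{lem:pyth}
Let $A\succ0$, let $G$ have full column rank, and define $H$ as in \eqref{eq:linear}. For all vectors $z$ and $u$,
\[
\|z+Gu\|_A^2-\|z-GHz\|_A^2=\|G(u+Hz)\|_A^2 .
\]
\end{lemma}

Thus any displacement $u$ that does at least as well as $-Hz$ has $w:=u+Hz=0$. In the nonlinear problem the identity holds up to an error, whose size depends on how far the estimator is from the target. That distance does not have to be known in advance. Every vector in the calculation is $O_p(\rho)$ for
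\[
\rho:=\|w\|+T^{-1/2},
\]
so the error is $o_p(\rho^2)$. The comparison then gives $\|w\|=o_p(\rho)$, which is the same statement as $\|w\|=o_p(T^{-1/2})$.

\section{Related literature}\label{sec:literature}

One strand of earlier work argues from first-order conditions. This is the method of \citet{Hansen} and of \citet[Theorem~3.2]{NM}, and \citet{Glinnan} adapts it to a moving estimand. One places the estimator in the interior, differentiates the criterion, and expands the moment. One then shows that a product of three random matrices is invertible with high probability and passes to the limit in its inverse. The version of \citet{NM} is also brief on the page. The gain over it lies in what has to be established, since the estimating equation and its solution are replaced by Lemma~\ref{lem:pyth}.

A second strand compares criterion values, and it contains the closest antecedent. \citet[Theorem~3.3]{PP} compare the estimator with the minimizer of the linearized criterion and conclude by orthogonality. Both devices are borrowed here. They first prove root-$T$ consistency by a separate comparison with the true value, and they treat random weights in further lemmas. The rate also comes first in \citet[Section~7]{NM} and \citet[Theorem~3.2.16]{VW}. Remainders of the form $o_p(T^{-1/2}+\|u\|)$ appear in these works and go back to \citet{Huber}. The present proof is the Pakes--Pollard argument with the rate step and the weight lemmas made unnecessary. Table~\ref{tab:steps} records the differences.

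\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Step in proving \eqref{eq:linear} & Glinnan & \shortstack{Newey--\\McFadden} & \shortstack{Pakes--\\Pollard} & \shortstack{This\\paper}\\
\midrule
Linear expansion of the moment & yes & yes & yes & yes\\
Pythagoras' identity & -- & -- & yes & yes\\
Sample first-order condition & yes & yes & -- & --\\
Population first-order condition & yes & -- & -- & --\\
Inversion of a random matrix & yes & yes & -- & --\\
Preliminary root-$T$ rate & -- & -- & yes & --\\
Separate lemmas for a random weight & -- & -- & yes & --\\
\bottomrule
\end{tabular}
\caption{Steps taken once consistency is known.}
\label{tab:steps}
\end{table}

A preliminary rate has been avoided by other means elsewhere. \citet{HP} use convexity, which a GMM criterion generally lacks. \citet{Kuchibhotla} applies a fixed-point theorem to smooth estimating equations. In optimization, \citet[Section~4.4.1]{BS} bound the distance between two minimizers by setting quadratic growth against a small perturbation, which is the principle at work below.

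The last strand concerns conservative variances. The phenomenon originates with \citet{Neyman} and is developed for regression by \citet{AAIW} and for cross-sectional GMM by \citet{KMO}. For dependent data, the upward bias caused by heterogeneous means appears in \citet{GallantWhite} and \citet{GW}. The framework and the results reproved below are those of \citet{Glinnan}. No novelty is claimed for the consistency, delta-method, and HAC arguments, which are standard and are written out to make the account complete.

\section{Setup and main results}\label{sec:setup}

\subsection{Estimand and notation}

The assumptions carry the same numbers as in \citet{Glinnan}. The sample is fully observed, so the $N$ of that paper equals $T$.

\begin{assumption}\label{a:design}
For each $T$ an environment $\mathcal E_T$ is held fixed. Probabilities and the expectation $\E$ refer to the law of the assignment shocks given $\mathcal E_T$.
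\end{assumption}

Let $\Theta\subset\R^p$ be compact. The date-$t$ moment $g_t(\theta)\in\R^k$ is a function of the shocks and may depend on $T$. Put
\[
\bar g_T(\theta):=\frac1T\sum_{t=1}^Tg_t(\theta),\qquad \bar m_T(\theta):=\E\,\bar g_T(\theta),
\]
\[
J_T(\theta):=\bar g_T(\theta)^\top\widehat A_T\,\bar g_T(\theta),\qquad Q_T(\theta):=\|\bar m_T(\theta)\|_A^2 .
\]
The estimand $\ts$ is a nonrandom minimizer of $Q_T$ over $\Theta$ and need not converge. The estimator $\est$ is any measurable minimizer of $J_T$ over $\Theta$. The innovation and the centered mean path are
\[
e_t:=g_t(\ts)-\E\, g_t(\ts),\qquad \tilde\mu_t:=\E\, g_t(\ts)-\bar m_T(\ts).
\]

Every array $(x_t)$ is extended by zero outside $1\le t\le T$. For $\ell\in\Z$, write
\[
\widehat\Gamma_x(\ell):=\frac1T\sum_{t\in\Z}x_tx_{t-\ell}^\top,\qquad
\Gamma_x(\ell):=\lim_{T\to\infty}\E\,\widehat\Gamma_x(\ell).
\]
The array \emph{has summable autocovariances} if all these limits exist and $\sum_\ell\|\Gamma_x(\ell)\|<\infty$. Vectors carry the Euclidean norm and matrices the operator norm. For a positive random sequence $\rho$, $X=o_p(\rho)$ means $X/\rho\to_p0$, and $X=O_p(\rho)$ means that $X/\rho$ is bounded in probability.

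\subsection{Assumptions and limit theory}

The first group of conditions concerns the moments.

\begin{assumption}\label{a:clt}
(i) The array $(e_t)$ has summable autocovariances, with sum $\Omega_R:=\sum_\ell\Gamma_e(\ell)$.
(ii) $T^{-1/2}\sum_te_t\Rightarrow\mathcal N(0,\Omega_R)$.
(iii) $\sup_{T,t}\E\|e_t\|^{2+\delta}<\infty$ for some $\delta>0$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Each $g_t$ is measurable, and continuously differentiable in $\theta$. On $\Theta$, $g_t$ has bound $B_t$ and Lipschitz constant $b_t$, while $\nabla g_t$ has bound $C_t$ and Lipschitz constant $c_t$. For some $\delta>0$, $\sup_{T,t}\E[B_t^{2+\delta}+b_t^2+C_t^2+c_t]<\infty$. The matrices $G_T:=\E\nabla\bar g_T(\ts)$ converge to a matrix $G$ of full column rank.
\end{assumption}

\begin{assumption}\label{a:lln}
(i) $\sup_\Theta\|\bar g_T-\bar m_T\|\to_p0$.
(ii) $\sup_\Theta\|\nabla\bar g_T-\E\nabla\bar g_T\|\to_p0$.
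\end{assumption}

\begin{assumption}\label{a:correct}
$\sqrt T\,\bar m_T(\ts)\to0$.
\end{assumption}

The second group concerns the criterion and the parameter space.

\begin{assumption}\label{a:weight}
The minimizer $\ts$ exists. The weights $\widehat A_T$ and $A$ are symmetric and positive definite, and $\widehat A_T\to_pA$.
\end{assumption}

\begin{assumption}\label{a:sep}
For each $\varepsilon>0$, $\liminf_T\inf\{Q_T(\theta)-Q_T(\ts):\theta\in\Theta,\ \|\theta-\ts\|\ge\varepsilon\}>0$.
\end{assumption}

\begin{assumption}\label{a:interior}
(i) For some $\eta>0$ and all large $T$, $\Theta$ contains the closed ball of radius $\eta$ about $\ts$.
(ii) With probability tending to one, $\est$ belongs to this ball and is an interior local minimizer of $J_T$.
\end{assumption}

Assumption~\ref{a:interior}(ii) is listed only for comparison and is never used. The following is Theorem~1 of \citet{Glinnan} without that clause.

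\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:design}, \ref{a:smooth}, \ref{a:lln}, \ref{a:weight}, and~\ref{a:sep} hold.
\begin{enumerate}[label=(\roman*)]
\item $\est-\ts\to_p0$.
\item If Assumptions~\ref{a:clt}, \ref{a:correct}, and~\ref{a:interior}(i) hold as well, then \eqref{eq:linear} holds and
\[
\sqrt T(\est-\ts)\Rightarrow\mathcal N(0,\Sigma),\qquad
\Sigma:=H\Omega_RH^\top=(G^\top AG)^{-1}G^\top A\,\Omega_R\,AG\,(G^\top AG)^{-1}.
\]
\item In the setting of (ii), let $h:\Theta\to\R^q$ be continuously differentiable with $\nabla h(\ts)\to\mathcal J$. Then $\sqrt T\big(h(\est)-h(\ts)\big)\Rightarrow\mathcal N(0,\mathcal J\Sigma\mathcal J^\top)$.
\end{enumerate}
\end{theorem}

The model may be overidentified and $\Omega_R$ may be singular. Part (i) does not require correct specification.

\subsection{The mean-path decomposition}

The innovations $e_t$ are not observable, because the date-specific means are unknown. Removing only the overall mean leaves $s_t:=g_t(\ts)-\bar m_T(\ts)=e_t+\tilde\mu_t$. The next result, Proposition~1 of \citet{Glinnan}, gives the cost of this substitution.

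\begin{assumption}\label{a:mean}
The array $(\tilde\mu_t)$ has summable autocovariances, with sum $\Omega_\mu:=\sum_\ell\Gamma_{\tilde\mu}(\ell)$.
\end{assumption}

\begin{proposition}\label{prop:decomp}
Under Assumptions~\ref{a:design}, \ref{a:clt}(i), and~\ref{a:mean}, $(s_t)$ has summable autocovariances, and
\[
\Omega_R^+:=\sum_{\ell\in\Z}\Gamma_s(\ell)=\Omega_R+\Omega_\mu,\qquad\Omega_\mu\succeq0 .
\]
\end{proposition}

\section{Standard errors}\label{sec:hac}

Let $\hat s_t:=g_t(\est)-\bar g_T(\est)$. The HAC estimator with kernel $K$ and bandwidth $L=L_T$ is
\[
\widehat\Omega_R^+:=\sum_{\ell\in\Z}K(\ell/L)\,\widehat\Gamma_{\hat s}(\ell).
\]

\begin{assumption}\label{a:kernel}
(i) $K$ is bounded, even, continuous at $0$, and zero outside $[-1,1]$, with $K(0)=1$.
(ii) $L\to\infty$ and $L/\sqrt T\to0$.
\end{assumption}

\begin{assumption}\label{a:hac}
The array $(s_t)$ has summable autocovariances. For each of the two differences $D=\widehat\Gamma_s-\Gamma_s$ and $D=\widehat\Gamma_{\hat s}-\widehat\Gamma_s$:
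(i) $D(\ell)\to_p0$ for every fixed $\ell$;
(ii) $\sum_{\ell\ne0}K(\ell/L)D(\ell)\to_p0$.
\end{assumption}

The next two statements contain Theorem~2 and Corollaries~3 and~4 of \citet{Glinnan}.

\begin{theorem}\label{thm:hac}
Under Assumptions~\ref{a:design}, \ref{a:kernel}, and~\ref{a:hac}, $\widehat\Omega_R^+\to_p\Omega_R^+$. For a fixed bandwidth $L$, the same limit holds under Assumptions~\ref{a:design} and~\ref{a:kernel}(i) and Assumption~\ref{a:hac}(i) for $|\ell|\le L$, provided that for some $\ell_0$, $\Gamma_s(\ell)=0$ when $|\ell|>\ell_0$ and $K(\ell/L)=1$ when $|\ell|\le\ell_0$.
\end{theorem}

\begin{corollary}\label{cor:coverage}
Let the conditions of Theorem~\ref{thm:main}(ii) and Assumption~\ref{a:mean} hold. Then $\Sigma^+:=H\Omega_R^+H^\top\succeq\Sigma$. For $h$ as in Theorem~\ref{thm:main}(iii) and $a\in\R^q$, put $v:=a^\top\mathcal J\Sigma\mathcal J^\top a$ and $v^+:=a^\top\mathcal J\Sigma^+\mathcal J^\top a$. If $\widehat v^+\to_pv^+>0$ and $0<\alpha<1$, the interval
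\[
a^\top h(\est)\pm z_{1-\alpha/2}\sqrt{\widehat v^+/T}
\]
covers $a^\top h(\ts)$ with limiting probability $2\Phi\big(z_{1-\alpha/2}\sqrt{v^+/v}\big)-1\ge1-\alpha$. The limit is read as one when $v=0$.
\end{corollary}

\section{Conclusion}

The design-based limit theorem uses the optimality of the estimator twice. Comparison with the estimand gives consistency. Comparison with the solution of the linearized problem gives the rate and the limit law together. Neither step is affected by the movement of the estimand with $T$, and dependence across dates enters only through the assumed limit laws for the moments. The bootstrap, regression-adjustment, and incomplete-sampling results of \citet{Glinnan} are outside the scope of this paper.

\appendix

\section{A supplementary result}\label{app:supp}

The proof of Theorem~\ref{thm:main} calls on Assumption~\ref{a:lln}(ii) only at the single point $\ts$. There it follows from the other hypotheses, by Landau's classical device of bounding a derivative through a difference quotient. Nothing in the main text depends on this observation.

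\begin{proposition}\label{prop:jacobian}
Theorem~\ref{thm:main} remains true when Assumption~\ref{a:lln}(ii) is deleted.
\end{proposition}

\section{Proofs}\label{app:proofs}

\subsection{Preliminary identities}

\begin{proof}[Proof of Lemma~\ref{lem:pyth}]
Write $z+Gu=(I-GH)z+G(u+Hz)$. The two summands are $A$-orthogonal because $G^\top A(I-GH)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
Since $e_t$ has mean zero and $\tilde\mu_t$ is nonrandom, $\E\widehat\Gamma_s(\ell)=\E\widehat\Gamma_e(\ell)+\widehat\Gamma_{\tilde\mu}(\ell)$. Letting $T\to\infty$ and summing over $\ell$ gives summability and the decomposition. The sign comes from the classical Fej\'er sum of squares, as in \citet{Glinnan}. For $a\in\R^k$ and $M\ge1$,
\[
V_M:=\sum_{i,j=1}^Ma^\top\Gamma_{\tilde\mu}(j-i)\,a
=\lim_{T\to\infty}\frac1T\sum_{t\in\Z}\Big(\sum_{i=1}^Ma^\top\tilde\mu_{t-i}\Big)^2\ge0 .
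\]
The increments $V_{M+1}-V_M=\sum_{|\ell|\le M}a^\top\Gamma_{\tilde\mu}(\ell)a$ converge to $a^\top\Omega_\mu a$. The increments of a nonnegative sequence cannot have a negative limit.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (i)]
By Assumption~\ref{a:smooth}, $\bar m_T$ is bounded uniformly in $\theta$ and $T$. The map $(x,M)\mapsto x^\top Mx$ is uniformly continuous on bounded sets, so Assumptions~\ref{a:lln}(i) and~\ref{a:weight} give $\sup_\Theta|J_T-Q_T|\to_p0$. Since $J_T(\est)\le J_T(\ts)$,
\[
Q_T(\est)-Q_T(\ts)\le2\sup_\Theta|J_T-Q_T|\to_p0,
\]
and Assumption~\ref{a:sep} yields $\est-\ts\to_p0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (ii)]
Put $z:=\bar g_T(\ts)=T^{-1}\sum_te_t+\bar m_T(\ts)$. Assumptions~\ref{a:clt}(ii) and~\ref{a:correct} give $\sqrt Tz\Rightarrow\mathcal N(0,\Omega_R)$.

For any random sequence $u\to_p0$, the segment from $\ts$ to $\ts+u$ lies in $\Theta$ with probability tending to one, by Assumption~\ref{a:interior}(i). On that event,
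\begin{equation}\label{eq:expand}
\bar g_T(\ts+u)=z+Gu+o_p(1)\|u\| .
\end{equation}
Indeed, the mean value inequality bounds the remainder by $\big(\|\nabla\bar g_T(\ts)-G\|+\bar c\,\|u\|\big)\|u\|$, where $\bar c:=T^{-1}\sum_tc_t$. Here $\nabla\bar g_T(\ts)\to_pG$ by Assumptions~\ref{a:smooth} and~\ref{a:lln}(ii), and $\bar c=O_p(1)$ by Markov's inequality.

Now set
\[
w:=\est-\ts+Hz,\qquad\rho:=\|w\|+T^{-1/2}.
\]
Then $z=O_p(\rho)$, so the two displacements $u=\est-\ts=w-Hz$ and $u=-Hz$ are $O_p(\rho)$. Both tend to zero in probability, the first by part (i). For either one, $z+Gu=O_p(\rho)$ and the remainder in \eqref{eq:expand} is $o_p(\rho)$. Since $\widehat A_T\to_pA$, it follows that $J_T(\ts+u)=\|z+Gu\|_A^2+o_p(\rho^2)$. Subtract the two cases and apply Lemma~\ref{lem:pyth}. With probability tending to one,
\begin{equation}\label{eq:compare}
0\ \ge\ J_T(\est)-J_T(\ts-Hz)\ =\ \|Gw\|_A^2+o_p(\rho^2).
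\end{equation}
Because $G^\top AG\succ0$, this forces
\[
\frac{\|w\|}{\rho}=\frac{\sqrt T\|w\|}{1+\sqrt T\|w\|}\to_p0 .
\]
Hence $\sqrt Tw\to_p0$, which is \eqref{eq:linear}. Slutsky's theorem gives the normal limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (iii)]
The gradient $\nabla h$ is uniformly continuous on the compact set $\Theta$. By part (i), it therefore converges in probability to $\mathcal J$, uniformly on the segment from $\ts$ to $\est$. The mean value inequality gives $h(\est)-h(\ts)=\mathcal J(\est-\ts)+o_p(1)\|\est-\ts\|$, and part (ii) finishes the proof.
\end{proof}

\begin{remark}
Smoothness enters part (ii) only through \eqref{eq:expand}. Since $\rho\ge T^{-1/2}$, the conclusion drawn from \eqref{eq:compare} is unchanged if \eqref{eq:expand} has a further $o_p(T^{-1/2})$ remainder, or if $\est$ misses the minimum of $J_T$ by $o_p(T^{-1})$. The same lines therefore cover approximate minimizers, and nonsmooth moments that admit such an expansion.
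\end{remark}

\subsection{Standard errors and the supplementary result}

\begin{proof}[Proof of Theorem~\ref{thm:hac}]
Adding the two differences in Assumption~\ref{a:hac} gives
\[
\widehat\Omega_R^+=\sum_{\ell\in\Z}K(\ell/L)\,\Gamma_s(\ell)+o_p(1).
\]
If $L\to\infty$, the weights are bounded and tend to one at each lag, so the sum tends to $\Omega_R^+$ by dominated convergence. If $L$ is fixed, the display involves only the finitely many lags $|\ell|\le L$ and follows from clause (i) alone. The sum then equals $\Omega_R^+$, because every nonzero $\Gamma_s(\ell)$ has weight one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Proposition~\ref{prop:decomp} gives $\Sigma^+-\Sigma=H\Omega_\mu H^\top\succeq0$, so $v\le v^+$. By Theorem~\ref{thm:main}(iii) and Slutsky's theorem, $\sqrt{T/\widehat v^+}\,a^\top\big(h(\est)-h(\ts)\big)\Rightarrow\mathcal N(0,v/v^+)$. This law has no atom at $\pm z_{1-\alpha/2}$, even when $v=0$, and it assigns the stated probability to the interval between these points.
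\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jacobian}]
Part (i) of the theorem does not use Assumption~\ref{a:lln}(ii). For parts (ii) and (iii) it suffices to show $\nabla\bar g_T(\ts)-G_T\to_p0$. For large $T$ and nonrandom $u$ with $\|u\|=\varepsilon\le\eta$, the mean value inequality gives
\[
\big\|\bar g_T(\ts+u)-\bar g_T(\ts)-\nabla\bar g_T(\ts)u\big\|\le\bar c\,\varepsilon^2 .
\]
Subtract from the vector on the left its expectation, whose norm is at most $\varepsilon^2\,\E\bar c$. Dividing by $\varepsilon$ and taking the supremum over $u$ gives
\[
\|\nabla\bar g_T(\ts)-G_T\|\le\frac2\varepsilon\sup_\Theta\|\bar g_T-\bar m_T\|+(\bar c+\E\bar c)\,\varepsilon .
\]
For fixed $\varepsilon$ the first term is $o_p(1)$ by Assumption~\ref{a:lln}(i). The second has expectation $O(\varepsilon)$ uniformly in $T$. Let $T\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\end{document}
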